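# Optimal Sample Complexity of Decentralized Stochastic Bilevel Optimization under Heterogeneous Noise and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bilevel problems are often solved on a network of $K$ workers that hold different data. For heterogeneous data, Zhang, Thai, Wu and Gao reach $\mathbb E\|\nabla F\|^2\le\epsilon$ with $O(K^{-1}\epsilon^{-3/2}(1-\lambda)^{-4})$ samples per worker and as many communication rounds, where $1-\lambda$ is the spectral gap. Their theorem assigns the largest noise level to every worker and needs every lower-level sample to be strongly convex.

We allow each worker its own noise level and sampling rate, and require strong convexity only of the network average. Our algorithm makes $O(\kappa^7\sigma_*\Delta/(K\epsilon^{3/2}))$ oracle calls per worker, to leading order, on every connected network. It uses $\widetilde O(\kappa^{7/2}\Delta/(\epsilon\sqrt{1-\lambda}))$ rounds, with no logarithm of $1/\epsilon$. Here $\kappa$ is the condition number, $\Delta$ is the initial gap, and $\sigma_*$ is an explicit effective noise level: an $\ell_1$ norm over the noisiest workers plus a discounted $\ell_2$ norm over the others.

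We also prove a lower bound for all randomized algorithms. When workers sample at equal rates, it matches the leading term up to an absolute constant, jointly in $\epsilon$, $K$, $\kappa$, $\Delta$, the noise profile and the degree of local nonconvexity. When no local convexity is assumed, it matches for every choice of sampling rates.

## 1 Introduction

Hyperparameter tuning and meta-learning both choose one variable through the solution of a training problem. When the data are spread over $K$ workers that talk only to their neighbors, this leads to the problem

$$
\min_{x\in\mathbb R^{d_x}}F(x)=\frac1K\sum_{k=1}^Kf^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1K\sum_{k=1}^Kg^{(k)}(x,y).\tag{1}
$$

Worker $k$ sees $f^{(k)}=\mathbb E f^{(k)}(\cdot\,;\xi)$ and $g^{(k)}=\mathbb E g^{(k)}(\cdot\,;\zeta)$ through its own samples. The goal is a point with $\mathbb E\|\nabla F\|^2\le\epsilon$.

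For identical data distributions, VRDBO [2] needs $O(K^{-1}\epsilon^{-3/2}(1-\lambda)^{-2})$ iterations. For heterogeneous data, the best rate we know of is $O(K^{-1}\epsilon^{-3/2}(1-\lambda)^{-4})$, proved for DSVRBGD-S and DSVRBGD-A in [1]. That result leaves three issues open.

**The topology multiplies the leading term.** On a ring, $(1-\lambda)^{-4}$ is of order $K^8$, which outweighs the speedup $1/K$. Removing this factor is posed as an open problem in [1]. *Can the sample complexity be independent of the network, with only $O(1/\epsilon)$ communication rounds?*

**Workers differ in noise and curvature.** The analysis in [1] does not bound the difference between local gradients. It does use one variance bound, one batch size and one strong convexity constant for all workers. *Which function of the individual noise levels and sampling rates determines the complexity, and how much does local convexity help?*

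**A matching lower bound is missing.** The hard instance of Arjevani et al. [3] is smooth only in mean square, whereas [1] assumes that every sample is smooth. That instance also has no condition number and no noise profile. *What is the best possible rate under sample-wise assumptions?*

**Table 1.** Leading terms for equal sampling rates. The first three rows suppress $\kappa$, $\Delta$ and the noise level. The quantity $\sigma_*$ is defined in (2).

| Result | Calls per worker | Rounds |
|---|---|---|
| VRDBO [2], identical data | $\widetilde O\big(\frac1{K\epsilon^{3/2}(1-\lambda)^2}\big)$ | $O\big(\frac1{K\epsilon^{3/2}(1-\lambda)^2}\big)$ |
| D-SOBA [4], SPARKLE [5] | $O\big(\frac1{K\epsilon^2}\big)$ | $O\big(\frac1{K\epsilon^2}\big)$ |
| DSVRBGD [1] | $O\big(\frac1{K\epsilon^{3/2}(1-\lambda)^4}\big)$ | $O\big(\frac1{K\epsilon^{3/2}(1-\lambda)^4}\big)$ |
| Theorem 1 | $O\big(\frac{\kappa^7\sigma_*\Delta}{K\epsilon^{3/2}}\big)$ | $\widetilde O\big(\frac{\kappa^{7/2}\Delta}{\epsilon\sqrt{1-\lambda}}\big)$ |
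| Theorem 2 | $\Omega\big(\frac{\kappa^7\sigma_*\Delta}{K\epsilon^{3/2}}\big)$ | unrestricted |

Our contributions answer these questions.

- We give an algorithm whose **oracle complexity does not depend on the topology**. In the setting of [1], it removes the factor $(1-\lambda)^{-4}$ and reduces the number of rounds to $O(1/(\epsilon\sqrt{1-\lambda}))$.
- The guarantee covers **arbitrary noise levels, arbitrary sampling rates and nonconvex local lower-level losses**. The largest noise level is replaced by $\sigma_*$, which at equal rates is at most twice the average noise level.
- We prove that **$\sigma_*$ is the correct quantity**. The lower bound allows free communication, sample reuse and full Hessians.

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Ghadimi and Wang [6] gave the first complexity bounds for this problem class. Recursive variance reduction attains the rate $\epsilon^{-3/2}$ on one machine [7, 8, 9]. Chen, Ji and Zhang [10] study the dependence on $\kappa$, and give both lower bounds and a deterministic upper bound $\widetilde O(\kappa^{7/2}/\epsilon)$. Matching bounds for a different oracle, which returns one gradient per fresh sample, appear in [11, 12].

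The closest algorithm to ours is the single-machine finite-sum method of Zhou and Niu [13]. It solves correction problems anchored at recursive estimates and controls their variance by co-coercivity. Both devices appear below.

Our lower bound uses gated, rarely informative samples as in [3], and amplification by a weakly curved lower level as in [10]. Dense weak hiding was used for individually smooth finite sums in [14].

### 2.2 Decentralized Stochastic Bilevel Optimization

Problem (1) is studied in [1, 2, 4, 5, 15]. The methods in [4, 5] have a network-independent leading term, but at the slower rate $\epsilon^{-2}$. A remark in [1] suggests using larger batches and repeated gossip, without an analysis.

For single-level problems, variance reduction with gradient tracking [16] gives network-independent sample bounds [17, 18]. Chebyshev gossip was used for optimal decentralized methods in [19]. The single-level round lower bound $\Omega(1/(\epsilon\sqrt{1-\lambda}))$, for zero-respecting methods on worst-case networks, is in [20, 21].

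Chen, Wei and Luo [22] study worker-dependent variances for single-level problems. Their variance-reduced upper bound involves the arithmetic mean of the noise levels. Their lower bound involves the power mean of order $2/3$, and they leave the gap open.

## 3 Preliminaries

We divide all losses by a common upper bound $\ell$ on the constants in Assumptions 2–3 of [1], so that these constants are at most one. Thus $\mu$, $\sigma_k$, $\Delta$ and $\sqrt\epsilon$ are measured in units of $\ell$. Matrix norms are operator norms, and $f,g$ denote the network averages.

**Assumption 1.** The function $g(x,\cdot)$ is $\mu$-strongly convex, and $F(x_0)-\inf F\le\Delta$. We write $\kappa=1/\mu$.

**Assumption 2.** For every sample, $\nabla_1f^{(k)}(\cdot\,;\xi)$ and $\nabla_2f^{(k)}(\cdot\,;\xi)$ are $1$-Lipschitz, and $\|\nabla_2f^{(k)}(\cdot\,;\xi)\|\le1$.

**Assumption 3.** For every sample, $\nabla_2g^{(k)}(\cdot\,;\zeta)$, $\nabla^2_{12}g^{(k)}(\cdot\,;\zeta)$ and $\nabla^2_{22}g^{(k)}(\cdot\,;\zeta)$ are $1$-Lipschitz. Moreover, $\nabla^2_{22}g^{(k)}(\cdot\,;\zeta)\succeq(2\mu-\rho)I$ for a given $\rho\in[\mu,3]$.

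**Assumption 4.** Samples are independent. On worker $k$, the stochastic derivatives above are unbiased and have variance at most $\sigma_k^2$, where $\sigma_k>0$.

**Assumption 5.** The mixing matrix $E$ is symmetric and doubly stochastic, with second largest eigenvalue modulus $\lambda<1$.

**Remark 1.** The assumptions of [1] are the case $\rho=\mu$, $\sigma_k=\sigma$. At $\rho=3$, the last condition in Assumption 3 is vacuous, so no local convexity is required.

An *oracle call* evaluates the gradients and the two matrix-vector products of one sample at one point. Sampling rates are described by *shares* $s_k>0$ with $\frac1K\sum_ks_k=1$: under a budget $N$, worker $k$ may make $s_kN$ calls. The model of [1] has $s_k=1$.

Put $\gamma_k=\sigma_k/s_k$ and order the workers so that $\gamma_1\ge\dots\ge\gamma_K$. With $k_0=\min\{K,\lfloor\rho K\rfloor\}$, define

$$
\sigma_{\rm H}=\frac1K\sum_{k\le k_0}\gamma_k,\qquad \sigma_{\rm T}=\Big(\frac\rho K\sum_{k>k_0}\gamma_k^2\Big)^{1/2},\qquad \sigma_*=\sigma_{\rm H}+\sigma_{\rm T}.\tag{2}
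$$

Let $\bar\gamma$ be the mean of the $\gamma_k$, and let $\Upsilon=\gamma_1/\bar\gamma\in[1,K]$. Set

$$G_0=\max_k\big(\|\nabla_1f^{(k)}(x_0,y_0)\|+\|\nabla_2g^{(k)}(x_0,y_0)\|\big).$$

For a stack $v=(v^{(1)},\dots,v^{(K)})$, we write $\bar v$ for its mean, $v^\perp=v-\bar v$, and $|v|^2=\frac1K\sum_k\|v^{(k)}\|^2$. The letters $C$ and $c$ denote positive absolute constants.

## 4 Decentralized Variance Reduction with Heterogeneous Workers

### 4.1 Estimation of Stochastic Hypergradient

As in [1], we work with $w=(x,y,z)$ and the three fields

$$
\mathcal G_1^{(k)}=\nabla_1f^{(k)}-\nabla^2_{12}g^{(k)}z,\qquad \mathcal G_2^{(k)}=\nabla_2g^{(k)},\qquad \mathcal G_3^{(k)}=\nabla^2_{22}g^{(k)}z-\nabla_2f^{(k)}.
$$

Let $\mathcal G_j$ be their network averages. Let $z^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f$, evaluated at $(x,y^*(x))$. Then $\|z^*(x)\|\le\kappa$, and

$$(\mathcal G_1,\mathcal G_2,\mathcal G_3)(x,y^*(x),z^*(x))=(\nabla F(x),0,0).$$

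Let $\Pi$ be the worker-wise projection onto $\{\|z\|\le\kappa\}$.

### 4.2 The Algorithm

Chebyshev gossip [19] provides a polynomial $\mathcal M$ in $E$ that preserves means and satisfies $|(\mathcal Mv)^\perp|\le\theta|v^\perp|$. One application takes $O(\log(2/\theta)/\sqrt{1-\lambda})$ rounds.

For a sufficiently large absolute constant $A\ge2\cdot10^4$, set

$$
\begin{gathered}
T=\Big\lceil\frac{A^2\kappa^3\Delta}\epsilon\Big\rceil,\qquad \theta=\frac1{A\kappa^4\sqrt\Upsilon},\qquad B_k=\Big\lceil\frac{As_k\kappa^4\sigma_*}{K\sqrt\epsilon}\Big\rceil,\\
l_k=\min\Big\{1,\frac{\rho\gamma_k}{\sigma_*}\Big\},\qquad \alpha_{2,k}=\frac{l_k\sqrt\epsilon}{\kappa^2\sigma_k},\qquad \alpha_{1,k}=\alpha_{3,k}=\frac{\sqrt\epsilon}{\kappa\sigma_k}.
\end{gathered}\tag{3}
$$

The step size is $\eta_t=0$ for $t<T$, which is a warm-up, and $\eta_t=1/(A\kappa^3)$ afterwards.

**Algorithm 1.** Start from $w_0^{(k)}=(x_0,y_0,0)$ and $u_{-1}=v_{-1}=0$. For $t=0,\dots,2T-1$:

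1. Worker $k$ draws a fresh batch $\mathcal B$ of size $B_k$. For $j=1,2,3$, it sets
$$u^{(k)}_{j,t}=\mathcal G_j^{(k)}(w_t^{(k)};\mathcal B)+(1-\alpha_{j,k})\big(u^{(k)}_{j,t-1}-\mathcal G_j^{(k)}(w_{t-1}^{(k)};\mathcal B)\big),$$
omitting the second term when $t=0$.
2. Update the trackers: $v_t=\mathcal M(v_{t-1}+u_t-u_{t-1})$.
3. For $j=2,3$, compute $d_{j,t}=\mathrm{Solve}(\mathcal A_j,v_{j,t})$, where
$$
\begin{aligned}
\mathcal A_2^{(k)}(d;\zeta)&=\nabla_2g^{(k)}(x_t^{(k)},y_t^{(k)}+d;\zeta)-\nabla_2g^{(k)}(x_t^{(k)},y_t^{(k)};\zeta),\\
\mathcal A_3^{(k)}(d;\zeta)&=\nabla^2_{22}g^{(k)}(x_t^{(k)},y_t^{(k)};\zeta)\,d.
\end{aligned}
$$
4. With $\tilde z_t=\Pi(z_t+d_{3,t})$, set
$$x_{t+1}=\mathcal M(x_t-\eta_tv_{1,t}),\qquad y_{t+1}=\mathcal M(y_t+d_{2,t}),\qquad z_{t+1}=\Pi\mathcal M\tilde z_t.$$

**Subroutine $\mathrm{Solve}(\mathcal A,v)$.** Start from $d_0=d_{-1}=0$. Perform $\lceil2\sqrt\kappa\log(12\kappa)\rceil$ steps of

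$$p_i=d_i+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(d_i-d_{i-1}),\qquad d_{i+1}=\mathcal M\big(p_i-v-\mathcal A(p_i;\mathcal B_i)\big),$$

and return the last iterate. Each worker uses a fresh batch of size $\lceil A^2\kappa^4/K\rceil$ in every step.

**Key Features.** Step 1 is STORM [23], with a separate batch size and momentum on each worker. The subroutine needs only relative accuracy, so its cost does not depend on $\epsilon$. Each message has $O(d_x+d_y)$ entries, and each sample is used at no more than two points.

## 5 Convergence Analysis

### 5.1 Convergence Rate

Let $\underline\alpha=\min_k\alpha_{2,k}$ and $\Gamma=1+G_0+\max_k\sigma_k$. We require

$$
\sqrt\epsilon\le\kappa\min_k\sigma_k,\qquad \frac{\underline\alpha\kappa^3\Delta}\epsilon\ge\log\Big(3+\frac{\kappa^3\Gamma^2}{\underline\alpha\Delta}\Big).\tag{4}
$$

Since $\underline\alpha$ is proportional to $\sqrt\epsilon$, this holds for all small $\epsilon$. The threshold does not depend on $\lambda$. In the setting of [1], it can also be chosen independently of $K$.

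**Theorem 1.** Under Assumptions 1–5 and (4), Algorithm 1 satisfies

$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\Big[\|\nabla F(\bar x_t)\|^2+\frac1K\sum_k\|\nabla F(x_t^{(k)})\|^2\Big]\le\epsilon.$$

The number of calls on worker $k$ and the number of rounds are, respectively,

$$
O\Big(s_k\frac{\kappa^7\sigma_*\Delta}{K\epsilon^{3/2}}+\Big(1+\frac{\kappa^4}K\Big)\frac{\kappa^{7/2}\log(2\kappa)\Delta}\epsilon\Big),\qquad O\Big(\frac{\kappa^{7/2}\log(2\kappa)\log(2\kappa\Upsilon)\,\Delta}{\epsilon\sqrt{1-\lambda}}\Big).
$$

The hidden constants are absolute.

**Corollary 1.** Under the assumptions of [1], with the problem constants fixed, accuracy $\epsilon$ is reached with $O(K^{-1}\epsilon^{-3/2}+\epsilon^{-1})$ calls per worker and $O(\epsilon^{-1}(1-\lambda)^{-1/2})$ rounds.

**Remark 2.** The step size in [1] requires $K=O(\epsilon^{-1/2})$, and in that range the term $\epsilon^{-1}$ is absorbed. The round bound matches the single-level lower bound of [20, 21] in $\epsilon$ and $\lambda$.

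In the next theorem, a call may name any sample of a worker, new or previously used, and any point. It returns the values, gradients and full Hessians of both sample losses. Every answer is visible to all workers. Let $J$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a share.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix $K$, $\kappa\ge8$, $\rho\in[\mu,3]$, $\Delta>0$, noise levels $\sigma_k\ge1$ and shares. Let $\epsilon$ be sufficiently small in terms of these parameters. Consider any randomized algorithm that makes at most

$$c\,s_k\,\frac{\kappa^7(\sigma_{\rm H}+\sigma_{\rm T}/\sqrt J)\,\Delta}{K\epsilon^{3/2}}$$

calls on each worker $k$. Then there is an instance satisfying Assumptions 1–4, with $G_0\le1$, on which its output $\hat x$ has $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon$.

**Corollary 2.** In the setting of Theorem 2, let $N(\epsilon)$ be the least budget that suffices for all such instances in all dimensions. If the shares are equal, or if $\rho\ge1$, then on every network

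$$N(\epsilon)=\Theta\Big(\frac{\kappa^7\sigma_*\Delta}{K\epsilon^{3/2}}\Big)$$

with absolute constants. In all other cases, the two bounds differ by a factor $O(\min\{\sqrt J,1/\rho\})$.

*Proof.* Only the factor $1/\rho$ needs an argument. Let $\rho<1$. If $k_0\ge1$, then $\sigma_{\rm H}\ge\rho\bar\gamma/2$. If $k_0=0$, then $J\le K<1/\rho$, so $\sigma_{\rm T}/\sqrt J\ge\rho\bar\gamma$. Finally, $\sigma_*\le2\bar\gamma$ by Lemma 2. ∎

**Remark 3 (the value of local convexity).** Take equal shares, and let $\bar\sigma_p=(\frac1K\sum_k\sigma_k^p)^{1/p}$. Without local convexity, the coefficient $\kappa^7\sigma_*$ equals $\kappa^7\bar\sigma_1$. With strongly convex samples, it depends on how the noise is distributed.

- If $K<\kappa$, or if the noise levels are comparable, it is of order $\kappa^{13/2}\bar\sigma_2$.
- If the noisiest $\lfloor K/\kappa\rfloor$ workers carry a constant fraction of $\sum_k\sigma_k$, it is of order $\kappa^7\bar\sigma_1$. Local convexity then gives no gain.

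**Remark 4 (choosing the shares).** The choice $s_k\propto\sqrt{\sigma_k}$ minimizes $\bar\gamma$. It gives $O(\kappa^7\bar\sigma_{1/2}\Delta\epsilon^{-3/2})$ calls in total, to leading order. This is optimal among all fixed shares when $\rho\ge1$, and also when $\kappa$ is held fixed. For $\rho=\mu$, the choice $s_k\propto\sigma_k^{2/3}$ gives $O(\kappa^{13/2}\bar\sigma_{2/3}\Delta\epsilon^{-3/2})$ by Lemma 2. Both power means can be much smaller than the arithmetic mean.

### 5.2 Key Challenges and Novelties

**The algorithm does not know where the curvature lies.** Under a lower-level step $d$, the gradient of a sample on worker $k$ changes by a mean square amount of order $t_k\|d\|^2$. In the worst case we know only that $t_k\le1$ and that the $t_k$ average to $O(\rho)$. Their values may change at every iteration. The weights $l_k$ in (3) handle all such profiles at once. The two constraints on $t_k$ produce the two parts of $\sigma_*$.

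**The lower bound must add the errors of different workers.** Giving each worker a separate hard problem would divide the initial gap among them and lose the $\ell_1$ term. We instead let one scalar variable, a clock, decide which hidden vector each worker can observe. Workers switch between their hidden vectors at different rates. A periodic potential ensures that the clock is stationary only at a time when the observable vectors are about as often unsolved as the vectors overall.

## 6 Future Work

The factor $\sqrt J$ remains open when the shares are very unequal and $\rho$ is small. Theorem 2 concerns the leading term as $\epsilon\to0$. It assumes $\sigma_k\ge1$ and uses a dimension that grows with $1/\epsilon$. We do not prove that the factor $\kappa^{7/2}$ in the round bound is necessary. A single-loop method that does not need to know the noise levels would also be useful.

## 7 Conclusion

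The leading oracle cost of problem (1) does not depend on the network. For equal sampling rates, it is determined by the effective noise level $\sigma_*$, which also shows when local convexity helps. This cost is attained with $O(1/(\epsilon\sqrt{1-\lambda}))$ rounds when the other parameters are fixed.

## Appendix A. Useful Lemmas

For a random scalar, vector or stack $X$, let $\|X\|_2$ be its root mean square norm, using $|\cdot|$ for stacks.

**Lemma 1.** On $\{\|z\|\le\kappa\}$, the sample fields $\mathcal G_1^{(k)}$ and $\mathcal G_3^{(k)}$ are $2\kappa$-Lipschitz in $(x,y)$ and $1$-Lipschitz in $z$. Their variances are at most $(2\kappa\sigma_k)^2$. The maps $y^*$, $z^*$ and $\nabla F$ have Lipschitz constants $\kappa$, $4\kappa^3$ and $8\kappa^3$.

*Proof.* The claims about the fields follow from Assumptions 2–4. Strong convexity gives the constant $\kappa$ for $y^*$, so $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. The equation $\mathcal G_3=0$ gives the constant $\kappa\cdot2\kappa\cdot2\kappa$ for $z^*$. The identity $\nabla F=\mathcal G_1$ then gives $4\kappa^2+4\kappa^3$. ∎

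**Lemma 2.** We have

$$\frac{\bar\gamma}{\sqrt\kappa}\le\sigma_*\le2\min\Big\{\bar\gamma,\Big(\frac\rho K\sum_k\gamma_k^2\Big)^{1/2}\Big\},\qquad \frac{\gamma_k}{l_k}\le\Upsilon\kappa\sigma_*,\qquad \frac1K\sum_k\gamma_kl_k\le\sigma_*.$$

If $t_k\in[0,1]$ and $\frac1K\sum_kt_k\le\rho$, then $\frac1K\sum_k\gamma_kt_k/l_k\le2\sigma_*$.

*Proof.* Cauchy–Schwarz gives $\sigma_{\rm T}\ge\frac{\sqrt\rho}K\sum_{k>k_0}\gamma_k$ and $\sigma_{\rm H}^2\le\frac\rho K\sum_k\gamma_k^2$. If $k_0<K$, then $\gamma_{k_0+1}\le K\bar\gamma/(k_0+1)\le\bar\gamma/\rho$, so $\sigma_{\rm T}\le\bar\gamma$. This proves the first claim.

The second follows from $\gamma_k/l_k=\max\{\gamma_k,\sigma_*/\rho\}$. The sum in the third is at most $\sigma_{\rm H}+\sigma_{\rm T}^2/\sigma_*$. For the last claim,

$$\frac1K\sum_k\frac{\gamma_kt_k}{l_k}\le\sigma_*+\sigma_{\rm H}+\frac1K\sum_{k>k_0}\gamma_k\sqrt{t_k}\le2\sigma_*.\qquad∎$$

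**Lemma 3.** Fix a stack $v$. Let each $\mathcal A^{(k)}(\cdot\,;\zeta)$ be $1$-Lipschitz and vanish at zero, and let $\bar{\mathcal A}$ be the average over workers and samples. Let $\phi$ be $\mu$-strongly convex and $1$-smooth, with minimizer $d^*$ and $\nabla\phi(0)=\bar v$. Suppose that

$$\|\bar v+\bar{\mathcal A}(d)-\nabla\phi(d)\|\le\iota+10^{-4}\kappa^{-2}\|d\|\quad\text{for all }d.$$

Then $\|\mathrm{Solve}(\mathcal A,v)-d^*\|_2\le U/4$, where $U=|v|+10^3\kappa\iota$.

*Proof.* Define

$$V(d,d^-)=\phi(d)-\phi(d^*)+\tfrac\mu2\|d^-+\sqrt\kappa(d-d^-)-d^*\|^2.$$

One exact Nesterov step with unit step size and the stated momentum multiplies $V$ by at most $1-\kappa^{-1/2}$, from any pair $(d,d^-)$ [24]. The square root of each of the two terms of $V$ is $2^{-1/2}$-Lipschitz in $d$. Hence $\sqrt V$ is $1$-Lipschitz in $d$.

Write $\bar d_{i+1}=\bar p_i-\nabla\phi(\bar p_i)+\xi_i$ and $V_i=V(\bar d_i,\bar d_{i-1})$. Then $V_0\le\kappa U^2$ and $\sqrt{V_{i+1}}\le(1-\frac1{2\sqrt\kappa})\sqrt{V_i}+\|\xi_i\|$. Since $\|\bar d_i-d^*\|^2\le2\kappa V_i$,

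$$\|\bar d_i-d^*\|_2\le\sqrt2\,\kappa e^{-i/(2\sqrt\kappa)}U+3\kappa\max_{n<i}\|\xi_n\|_2.\tag{5}$$

We show by induction that $\|d_i\|_2\le4\kappa U$ and $\|d_i^\perp\|_2\le25\theta\kappa U$. These bounds give $\|p_i\|_2\le12\kappa U$ and $\|p_i^\perp\|_2\le75\theta\kappa U$. Adding the disagreement, the model error and the sampling error,

$$\|\xi_i\|_2\le\|p_i^\perp\|_2+\iota+(10^{-4}+A^{-1})\kappa^{-2}\|p_i\|_2\le\frac U{100\kappa}.$$

Also $\|d_{i+1}^\perp\|_2\le\theta(2\|p_i\|_2+|v|)\le25\theta\kappa U$. Together with (5) and $\|d^*\|\le\kappa U$, this closes the induction. At the last step, the error is at most $(\sqrt2/12+0.03+25/A)U\le U/4$. ∎

## Appendix B. Proof Sketch

**Theorem 1.** We collect the optimization, estimation and consensus errors in one quantity $q_t$. The subroutine contracts the errors in $y$ and $z$ (Lemma 4). The increments of the sample fields are bounded by $q_t$ (Lemma 5). The parameters (3) make the resulting feedback small (Lemma 6), and the descent inequality finishes the proof.

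**Theorem 2.** Each noisy worker hides many random directions in its lower-level samples. The lower level amplifies their effect on the hypergradient by $\kappa^3$ (Lemma 9). A nearly stationary point must correlate with half of these directions, in a weighted sense (Lemma 11). Each direction needs many informative samples (Lemma 12).

## Appendix C. Proof of Theorem 1

Constants $C$ in this appendix do not depend on $A$. All second moments are finite, by induction on $t$. Let $e_{j,t}^{(k)}=u_{j,t}^{(k)}-\mathcal G_j^{(k)}(w_t^{(k)})$, and define

$$
\begin{gathered}
a_t=\kappa^3\|\nabla_2g(\bar x_t,\bar y_t)\|,\qquad b_t=|z_t-z^*(\bar x_t)|,\qquad c_t=|w_t^\perp|+|v_t^\perp|,\\
m_t=\kappa^3\|\bar x_{t+1}-\bar x_t\|,\qquad \mathcal E_t=\|\bar e_{1,t}\|+\kappa^3\|\bar e_{2,t}\|+\kappa\|\bar e_{3,t}\|,\\
r_t=\mathcal E_t+m_t+\kappa^4\sqrt\Upsilon\,c_t,\qquad q_t=a_t+b_t+r_t.
\end{gathered}
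$$

Tracking preserves means, so $\bar v_t=\bar u_t$. Hence $\|\bar v_{j,t}-\mathcal G_j(\bar w_t)\|\le\|\bar e_{j,t}\|+3\kappa c_t$. Also $\|\bar y_t-y^*(\bar x_t)\|\le a_t/\kappa^2$. Lemma 1 therefore gives

$$
\kappa^3|v_{2,t}|\le a_t+Cr_t,\qquad \max\{|v_{3,t}|,\ \|\bar v_{1,t}-\nabla F(\bar x_t)\|\}\le b_t+2a_t+Cr_t.\tag{6}
$$

**Lemma 4.** We have

$$\|a_{t+1}\|_2\le\tfrac14\|a_t\|_2+C\|r_t\|_2,\qquad \|b_{t+1}\|_2\le\tfrac14\|b_t\|_2+C\|a_t+r_t\|_2,$$

$$\|w_{t+1}^\perp\|_2\le C\theta\|q_t\|_2,\qquad \kappa^2\|\bar y_{t+1}-\bar y_t\|_2+\|\bar z_{t+1}-\bar z_t\|_2\le C\|q_t\|_2.$$

*Proof.* We apply Lemma 3 conditionally on the history before Step 3, and omit the index $t$.

*The variable $y$.* Take $\phi(d)=g(\bar x,\bar y+d)+\langle\bar v_2-\nabla_2g(\bar x,\bar y),d\rangle$ and $\iota=2c_t$. The minimizer $d_2^*$ satisfies

$$\nabla_2g(\bar x,\bar y+d_2^*)-\nabla_2g(\bar x,\bar y)=-\bar v_2,\qquad \|d_2^*\|\le\kappa\|\bar v_2\|.\tag{7}$$

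Lemma 3 and (6) give

$$\kappa^3\|d_2-d_2^*\|_2\le\tfrac14\|a\|_2+C\|r\|_2.\tag{8}$$

By (7), $\kappa^3\|\nabla_2g(\bar x,\bar y+d_2^*)\|\le Cr$. Since $\bar y_{t+1}=\bar y+\bar d_2$, the bounds on $a_{t+1}$ and $\bar y_{t+1}-\bar y$ follow.

*The variable $z$.* Let $H=\nabla^2_{22}g(\bar x,\bar y)$, $d_3^*=-H^{-1}\bar v_3$ and $z^*=z^*(\bar x)$. Then

$$H(\bar z+d_3^*-z^*)=\mathcal G_3(\bar w)-\bar v_3-\mathcal G_3(\bar x,\bar y,z^*),$$

so $\|\bar z+d_3^*-z^*\|\le2a+Cr$.

If $|w^\perp|\le10^{-4}\kappa^{-2}$, Lemma 3 applies with $\phi(d)=\frac12d^\top Hd+\langle\bar v_3,d\rangle$ and $\iota=0$. Otherwise, the projection gives $|\tilde z-z^*|\le2\kappa\le Cr$. Combining the two cases with (6),

$$\|\tilde z-z^*\|_2\le\tfrac14\|b\|_2+C\|a+r\|_2.$$

Both $\mathcal M$ and $\Pi$ are nonexpansive and fix the constant stack $z^*$. Thus $|z_{t+1}-z^*|\le|\tilde z-z^*|$. The target $z^*$ moves by at most $4m_t$. This proves the bounds on $b_{t+1}$ and $\bar z_{t+1}-\bar z$.

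*Consensus.* Worker-wise projection does not increase $|(\cdot)^\perp|$. So the three parts of $w_{t+1}^\perp$ are bounded by $\theta c_t$, $\theta(c_t+|d_2-d_2^*|)$ and $\theta|\tilde z-z^*|$. ∎

Let $D_{j,t}^{(k)}$ be the difference of the sample field $\mathcal G_j^{(k)}$ between $w_{t+1}^{(k)}$ and $w_t^{(k)}$, for one fresh sample.

**Lemma 5.** Let $Q=\|q_t\|_2$. For $j=1,2,3$,

$$\frac1K\sum_k\|D_{j,t}^{(k)}\|_2^2\le CQ^2,\qquad \frac1K\sum_k\gamma_k\|D_{j,t}^{(k)}\|_2^2\le C\bar\gamma Q^2.$$

Moreover,

$$\frac1K\sum_k\frac{\gamma_k}{l_k}\|D_{2,t}^{(k)}\|_2^2\le C\sigma_*\kappa^{-4}Q^2.$$

*Proof.* Let $\varsigma_k=\|w_t^{(k)}-\bar w_t\|_2+\|w_{t+1}^{(k)}-\bar w_{t+1}\|_2$. Lemma 4 gives $\frac1K\sum_k\varsigma_k^2\le CQ^2/(\kappa^8\Upsilon)$. Lemmas 1 and 4 give $\|D_{j,t}^{(k)}\|_2\le C(Q+\kappa\varsigma_k)$. Since $\gamma_k\le\Upsilon\bar\gamma$, the first two claims follow.

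For the last claim, put

$$h_k=\nabla_2g^{(k)}(\bar x,\bar y+d_2^*;\zeta)-\nabla_2g^{(k)}(\bar x,\bar y;\zeta).$$

By (8), $\|D_{2,t}^{(k)}\|_2\le\|h_k\|_2+C\kappa^{-3}Q+\varsigma_k$. By (6) and (7), $\|h_k\|_2\le C\kappa^{-2}Q$.

Adding $\frac\rho2\|y\|^2$ makes each sample convex and $4$-smooth in $y$. Co-coercivity gives $\|h_k+\rho d_2^*\|^2\le4\langle h_k+\rho d_2^*,d_2^*\rangle$. Average over workers and samples, and use (7) and $\mu\le\rho\le3$:

$$\frac1K\sum_k\mathbb E_\zeta\|h_k\|^2\le8\|\bar v_2\|\|d_2^*\|+14\rho\|d_2^*\|^2\le22\rho\kappa^2\|\bar v_2\|^2.$$

Since $\kappa^{-2}\le\min\{1,\rho\}$, we conclude that

$$\|D_{2,t}^{(k)}\|_2^2\le Ct_k\kappa^{-4}Q^2+C\varsigma_k^2$$

for some $t_k\in[0,1]$ with mean at most $\rho$. Apply the last claim of Lemma 2 to the first term, and $\gamma_k/l_k\le\Upsilon\kappa\sigma_*$ to the second. ∎

To account for the warm-up, define

$$\omega_t=(1+\underline\alpha/2)^{\min\{t-T,0\}},\qquad [X]^2=\sum_{t=0}^{2T-1}\omega_t\|X_t\|_2^2.$$

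We have $\omega_0\le e^{-\underline\alpha T/3}$ and $\sum_t\omega_t\le T+2/\underline\alpha$. So (4) implies

$$\sum_t\omega_t\le2T,\qquad I^2:=\omega_0\kappa^6\Gamma^2/\underline\alpha\le\kappa^3\Delta\le\epsilon T/A^2.\tag{9}$$

**Lemma 6.** If $A$ is large enough, then $[q]^2\le C([m]^2+\epsilon T/A)$.

*Proof.* *Optimization errors.* Since $\omega_{t+1}\le\frac32\omega_t$, Lemma 4 gives $[a]+[b]\le C([r]+I)$.

*Estimation errors.* Put $\sigma_{2,k}=\sigma_k$ and $\sigma_{1,k}=\sigma_{3,k}=2\kappa\sigma_k$. Fix $j,k$ and write $\alpha=\alpha_{j,k}\in[\underline\alpha,1]$. The difference $e_{j,t+1}^{(k)}-(1-\alpha)e_{j,t}^{(k)}$ is the centered batch mean of $(1-\alpha)D_{j,t}^{(k)}+\alpha\mathcal G_j^{(k)}(w_{t+1}^{(k)};\cdot)$. Hence

$$\|e_{j,t+1}^{(k)}\|_2^2\le(1-\alpha)\|e_{j,t}^{(k)}\|_2^2+\frac2{B_k}\big(\|D_{j,t}^{(k)}\|_2^2+\alpha^2\sigma_{j,k}^2\big).$$

Summing with $\omega_{t+1}\le(1+\alpha/2)\omega_t$ gives

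$$[e_j^{(k)}]^2\le\frac C{B_k}\Big(\frac{\omega_0\sigma_{j,k}^2+[D_j^{(k)}]^2}\alpha+\alpha\sigma_{j,k}^2T\Big).\tag{10}$$

The innovations of different workers are centered and conditionally independent, and the momenta are deterministic. Therefore $[\bar e_j]^2=K^{-2}\sum_k[e_j^{(k)}]^2$. By (3), $\sigma_k/B_k\le\gamma_kK\sqrt\epsilon/(A\kappa^4\sigma_*)$. Substituting in (10),

$$\kappa^6[\bar e_2]^2\le CI^2+\frac C{A\sigma_*K}\sum_k\Big(\frac{\gamma_k}{l_k}\kappa^4[D_2^{(k)}]^2+\gamma_kl_k\epsilon T\Big),$$

$$\kappa^2[\bar e_j]^2\le CI^2+\frac C{A\kappa\sigma_*K}\sum_k\gamma_k\big([D_j^{(k)}]^2+\epsilon T\big),\qquad j=1,3.$$

Lemmas 2 and 5 and (9) now give $[\mathcal E]^2\le C([q]^2+\epsilon T)/A$.

*Consensus errors.* Step 1 gives

$$\|u_{j,t+1}^{(k)}-u_{j,t}^{(k)}\|_2\le\|D_{j,t}^{(k)}\|_2+\alpha\|e_{j,t}^{(k)}\|_2+\alpha\sigma_{j,k},$$

and $\alpha\sigma_{j,k}\le2\sqrt\epsilon$. By (9), (10) and Lemma 5, the weighted sum of $\|u_{t+1}-u_t\|_2^2$ is at most $C([q]^2+\epsilon T)$.

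Next, $|v_{t+1}^\perp|\le\theta(|v_t^\perp|+|u_{t+1}-u_t|)$ and $\|c_0\|_2\le C\theta\Gamma$. With Lemma 4 and the value of $\theta$, this gives $\kappa^8\Upsilon[c]^2\le C([q]^2+\epsilon T)/A^2$.

Altogether, $[q]^2\le C[m]^2+C([q]^2+\epsilon T)/A$. For large $A$, the term $C[q]^2/A$ is absorbed into the left side. ∎

*Proof of Theorem 1.* For $t\ge T$, the step size is $\eta=1/(A\kappa^3)$, and $F$ is $8\kappa^3$-smooth. Thus

$$F(\bar x_{t+1})\le F(\bar x_t)-\frac\eta2\|\nabla F(\bar x_t)\|^2-\frac\eta4\|\bar v_{1,t}\|^2+\frac\eta2\|\bar v_{1,t}-\nabla F(\bar x_t)\|^2.$$

We have $\bar x_T=x_0$ and $\sum_{t\ge T}\mathbb E\|\bar v_{1,t}\|^2=A^2[m]^2$. Summing, and using (6) and Lemma 6,

$$\sum_{t\ge T}\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{A^2}2[m]^2\le2A\kappa^3\Delta+C[m]^2+\frac{C\epsilon T}A.$$

For large $A$, both the gradient sum and $[q]^2$ are therefore at most $C\epsilon T/A$. Moreover,

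$$\frac1K\sum_k\|\nabla F(x_t^{(k)})\|^2\le2\|\nabla F(\bar x_t)\|^2+128q_t^2.$$

This proves the accuracy claim once $A$ is a large enough absolute constant.

Each of the $2T$ iterations makes $O(B_k+(1+\kappa^4/K)\sqrt\kappa\log(2\kappa))$ calls on worker $k$. It applies $\mathcal M$ at most $O(\sqrt\kappa\log(2\kappa))$ times. By (4), $T=O(\kappa^3\Delta/\epsilon)$, and both counts follow. ∎

## Appendix D. Proof of Theorem 2

The notation of Appendix C is not used here. Constants $C,c,c_i,M$ are absolute. The symbol $O_*(\cdot)$ hides dependence on the fixed parameters of Theorem 2. It never hides dependence on $\epsilon$, the dimension or the hidden vectors. We take $\epsilon$ small whenever needed.

### D.1 Choosing the noisy workers

A *design* consists of a nonempty set $S$ of workers and numbers $\pi_k\in(0,1]$, $r_k^\circ\ge1$ for $k\in S$, such that

$$\pi_k(r_k^\circ)^2\le\sigma_k^2,\qquad \frac1K\sum_{k\in S}\pi_k\le\rho.$$

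We use two types. In type I, all $\pi_k$ equal one. In type II, all $r_k^\circ$ are equal. The *value* of a design is $R=\frac1K\sum_{k\in S}\pi_kr_k^\circ/s_k$.

**Lemma 7.** Some design of type I or II has $R\ge(\sigma_{\rm H}+\sigma_{\rm T}/\sqrt J)/8$.

*Proof.* Split the workers $k>k_0$ by the dyadic interval of their share. Some class $S'$, with shares in $[s,2s)$, has

$$V:=\Big(\frac\rho K\sum_{k\in S'}\gamma_k^2\Big)^{1/2}\ge\sigma_{\rm T}/\sqrt J.$$

Put $V=0$ if $k_0=K$. If $\sigma_{\rm H}\ge V$, take $S=\{1,\dots,k_0\}$, $\pi_k=1$ and $r_k^\circ=\sigma_k$. Then $R=\sigma_{\rm H}$.

Otherwise, every $k\in S'$ has $\rho\gamma_k\le2V$. Indeed, if $k_0\ge1$, then $\rho\gamma_k\le2\sigma_{\rm H}$. If $k_0=0$, then $V\ge\gamma_k\sqrt{\rho/K}\ge\rho\gamma_k$.

Take $S=S'$, $r^\circ=4sV/\rho$ and $\pi_k=(\sigma_k/r^\circ)^2$. Then $\pi_k\le(\rho\gamma_k/2V)^2\le1$, so $r^\circ\ge\sigma_k\ge1$ and $\frac1K\sum_k\pi_k\le\rho/4$. Finally, $R=\frac1K\sum_{k\in S}\gamma_k^2s_k/r^\circ\ge V/4$. ∎

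Fix this design. Sums over $k$ now range over $S$. With constants $c_3,c_4,M$ chosen below, put

$$
\begin{gathered}
\eta=\frac{2\sqrt\epsilon}{c_4},\qquad \tau=\eta^{1/3},\qquad \nu=4\mu,\qquad \delta=\frac{\eta\nu^3}{c_3},\qquad D=\frac\Delta{(4M+2)\eta},\\
T_k=\Big\lceil\frac D{\nu r_k^\circ}\Big\rceil,\qquad r_k=\frac D{\nu T_k}\in[r_k^\circ/2,r_k^\circ],\qquad \omega_k^2=\frac{\pi_kr_k^\circ}{s_kKR}.
\end{gathered}
$$

Note that $\sum_k\omega_k^2=1$.

Worker $k$ has $T_k$ hidden vectors $u_{k,i}$, drawn independently and uniformly from $\{\pm m^{-1/2}\}^m$. The dimension $m$ is chosen last. The variables are

$$x=\big((x_{k,i}),t,p,q\big),\qquad y=(w,a,b,h).$$

Here $x_{k,i}\in\mathbb R^m$, and $t,h$ are scalars. Each of $q,a,b$ has one block in $\mathbb R^m$ for every $k\in S$. The vectors $p,w$ lie in $\mathbb R$ for type I, and in $\mathbb R^{T_k}$ for type II, where all $T_k$ agree. The initial point is the origin.

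### D.2 The lower level

Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$. It equals one on $\|v\|\le1$ and zero on $\|v\|\ge2$. We define gates $\chi_{k,i}$ and convex functions $\Psi_k$ of $v_k=(w,a_k)/r_k$, together with a curve $\mathbf c(t)$.

**Type I.** Set $\Omega=0$ and

$$\chi_{k,i}(v)=\sum_{n\equiv i\ (\mathrm{mod}\ T_k)}\chi\big(40(v-(n,0))\big),\qquad \mathbf c(t)=t,\qquad \Psi_k(v)=\tfrac12\|v\|^2.$$

**Type II.** Write $r$ for the common $r_k$, and read the indices of the basis vectors $e_n$ modulo $T_k$. Set

$$\chi_{k,i}(v)=\chi\big(40(v-(e_i,0))\big),\qquad \mathbf c(t)=\nu r\sum_{n\in\mathbb Z}\chi\big(40(t/(\nu r)-n)\big)e_n,$$

$$\psi_i(v)=\big(\langle(e_i,0),v\rangle+0.01\|v\|^2-0.9\big)_+^4\,\tilde\chi(v).$$

Here $\tilde\chi$ is a smooth radial cutoff, equal to one on $\|v\|\le1.15$ and zero on $\|v\|\ge1.2$.

On the support of $\psi_i$, the $i$th coordinate exceeds $0.88$. Since $2(0.88)^2>1.2^2$, these supports are disjoint. Each $\psi_i$ is convex on $\|v\|\le1.15$, and $\nabla^2\psi_i\succeq cI$ on the support of $\chi_{k,i}$.

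Let $\Omega$ be a smooth convex radial function whose profile is zero on $[0,1.1]$, has positive second derivative on $(1.1,2)$, and is affine afterwards. Multiply it by a large absolute constant, so that $\nabla^2\Omega+\nabla^2\psi_i\succeq0$ on $1.15\le\|v\|\le1.2$. For bits $B_{k,i}$, put $\Psi_k=\Omega+\sum_iB_{k,i}\psi_i$.

**The samples.** In both types, $\Psi_k$ is convex, and $\nabla^2\Psi_k\succeq cB_{k,i}I$ on the support of $\chi_{k,i}$. Its second and third derivatives are bounded by absolute constants.

A sample of worker $k$ consists of independent variables $B_{k,i}\sim\mathrm{Bernoulli}(\pi_k)$ and $\Theta_{k,i}\in\{\pm m^{-1/2}\}^m$, for $i\le T_k$. The coordinates of $\Theta_{k,i}$ are independent, and

$$\mathbb E\,\Theta_{k,i}=\vartheta_ku_{k,i},\qquad \vartheta_k=\frac{K\delta\omega_k}{c_2\pi_kr_k}\le1.$$

Let $\Lambda(a,b,h)=h\langle a,b\rangle\chi(a,b,h)$, and define

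$$
\begin{aligned}
g_{\rm b}&=\tfrac\nu2\|y\|^2-\langle p,w\rangle-\langle q,b\rangle-c_3\nu^3\Lambda\big((a,b,h)/\nu\big),\\
W_k&=r_k^2\Big(c_1\Psi_k(v_k)-c_2\sum_iB_{k,i}\chi_{k,i}(v_k)\langle\Theta_{k,i},a_k/r_k\rangle\Big),\\
Q&=\frac{c_1}K\sum_kr_k^2\,\mathbb E[\Psi_k-\Omega](v_k).
\end{aligned}
$$

The sample loss of worker $k$ is $\frac12(g_{\rm b}-Q+W_k)$, with $W_k=0$ for $k\notin S$. The network average satisfies

$$2g=g_{\rm b}+\frac{c_1}K\sum_kr_k^2\Omega(v_k)-\delta\,\Xi,\qquad \Xi=\sum_{k,i}\omega_k\chi_{k,i}(v_k)\langle u_{k,i},a_k\rangle.\tag{11}$$

**Lemma 8.** For suitable absolute $c_1,c_2,c_3$, these losses satisfy Assumptions 3 and 4, and $g(x,\cdot)$ is $\mu$-strongly convex.

*Proof.* Take $c_2$ to be a small multiple of $c_1$. Then $W_k$ is convex. Since $r_k\ge1/2$, the second and third derivatives of $W_k$ and $Q$ are at most $Cc_1$. Also $\|\nabla^2Q\|\le Cc_1\frac1K\sum_k\pi_k\le Cc_1\rho$. The term containing $\Lambda$ has second derivative at most $Cc_3\nu$ and third derivative at most $Cc_3$.

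For small $c_1,c_3$, twice the sample Hessian in $y$ is therefore at least $(4\mu-\mu-\rho)I\succeq2(2\mu-\rho)I$. Its norm is at most one, because $\nu\le1/2$. The mixed derivative of the sample loss is constant, with norm $1/2$. This proves Assumption 3.

At any point, at most one index $i$ contributes to the random part of $W_k$. That part has gradient at most $r_kB_{k,i}$ and Hessian at most $B_{k,i}/2$. The variances are thus at most $\pi_kr_k^2\le\sigma_k^2$ and $1\le\sigma_k^2$.

Finally, the first two derivatives of $\Xi$ are $O_*(1)$. So (11) gives $\nabla^2_{22}(2g)\succeq(3\mu-O_*(\delta))I\succeq2\mu I$. ∎

Let $\hat\chi_{k,i}(t)=\chi_{k,i}(\mathbf c(t)/(\nu r_k),0)$. These functions have period $D$. For fixed $k$, their supports are disjoint. In both types,

$$\int_0^D\hat\chi_{k,i}(t)^4\,dt=\bar\chi\,\nu r_k,$$

where $\bar\chi\in[1/20,1/10]$ does not depend on $k$ or $i$. Let $h^*(p,q)$ be the last coordinate of $y^*(x)$.

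**Lemma 9.** Everywhere, $|h^*|+\|\nabla h^*\|=O_*(\eta)$. If $\|p-\mathbf c(t)\|+\|q\|=O_*(\tau)$, then

$$\nabla_ph^*=O_*(\eta\tau),\qquad \nabla_{q_k}h^*=\eta\omega_k\sum_i\hat\chi_{k,i}(t)u_{k,i}+O_*(\eta\tau).$$

*Proof.* Let $H$ be the Hessian of $2g$ in $y$ at $y^*$, and let $z=H^{-1}e_h$. Implicit differentiation gives $\nabla h^*=(z_w,z_b)$.

Without the term $\delta\Xi$, the function (11) is invariant under $(a,h)\mapsto(-a,-h)$. Its minimizer then has $a=0$ and $h=0$. Its mixed Hessian between $(a,h)$ and $(w,b)$ vanishes on that subspace.

Restoring $\delta\Xi$ and using strong convexity gives $\|(a^*,h^*)\|=O_*(\eta)$. Since the Hessian is Lipschitz, the mixed block of $H$ is $O_*(\eta)$. The $(w,b)$ rows of $Hz=e_h$ then give $\|(z_w,z_b)\|=O_*(\eta)$.

For the second claim, put $y^\circ=(\mathbf c(t)/\nu,0,0,0)$. On a ball around $y^\circ$ whose radius does not depend on $\epsilon$, the $\Omega$ terms vanish and the $\Lambda$ term equals $-c_3h\langle a,b\rangle$. The gradient at $y^\circ$ is $O_*(\tau)$, so $\|y^*-y^\circ\|=O_*(\tau)$. Consequently $H=\nu I+O_*(\tau)$ and $z=e_h/\nu+O_*(\tau)$.

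The optimality condition in $a_k$ gives

$$\nu a_k^*=c_3h^*b_k^*+\delta\nabla_{a_k}\Xi=\delta\omega_k\sum_i\hat\chi_{k,i}(t)u_{k,i}+O_*(\eta\tau).$$

The $b$ rows of $Hz=e_h$ give

$$\nu z_b=c_3(a^*z_h+h^*z_a)=c_3a^*/\nu+O_*(\eta\tau).$$

The $w$ rows give $\nu z_w=\delta(\nabla^2\Xi\,z)_w=O_*(\eta\tau)$, because $\Xi$ does not involve $h$. Since $\eta=c_3\delta/\nu^3$, the claim follows. ∎

### D.3 The upper level

A vector $v$ *hits* a unit vector $u$ if $\langle u,v\rangle>\|v\|/4$.

**Lemma 10.** For $L\ge2\tau$ and a unit vector $u$, there is a smooth $\Phi:\mathbb R^m\to[-2L,\infty)$ with $\Phi(0)=0$ and $\|\nabla^2\Phi\|\le C/\tau$, such that:

1. Near any $v$ that does not hit $u$, $\Phi$ equals a fixed radial function independent of $u$.
2. If $\|v\|\ge\tau$, and either $\|v\|\le L$ or $v$ does not hit $u$, then $\|\nabla\Phi(v)\|\ge c_0$.
3. If $\|v\|\le\tau$, then $\|M\nabla\Phi(v)-\beta u\|\ge\beta/2$ for all $M,\beta\ge0$.

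*Proof.* Let $\varphi$ be smooth, equal to $1$ on $[-1,1/3]$ and $-1$ on $[2/3,1]$. Require $\varphi'<0$ in between and $\varphi(1/2)=0$. Let $\varrho$ be a rescaling of a fixed smooth nondecreasing function, with $\varrho=0$ on $[0,\tau/2]$ and $\varrho(s)=s$ for $s\ge\tau$.

Put $\hat v=v/\|v\|$, $\xi=\langle u,\hat v\rangle$ and $\Phi_0(v)=\varrho(\|v\|)\varphi(\xi)$. Set $\Phi=L\,\mathrm{sat}(\Phi_0/L)$. Here $\mathrm{sat}\ge-2$ is smooth, is the identity on $[-1,\infty)$, and is constant on $(-\infty,-2]$. The Hessian bound and claim 1 follow directly.

In the regions of claims 2 and 3,

$$\nabla\Phi=\varrho'\varphi\,\hat v+\frac\varrho{\|v\|}\varphi'\,(u-\xi\hat v).$$

For $\|v\|\ge\tau$, its squared norm is $\varphi^2+(1-\xi^2)\varphi'^2$. This has a positive minimum on $[-1,1]$, which proves claim 2.

Claim 3 is clear at $v=0$. Otherwise, since $\varphi'\le0$, the tangential part of $M\nabla\Phi-\beta u$ has norm at least $\beta\sqrt{1-\xi^2}$. This suffices when $|\xi|\le1/2$. When $|\xi|>1/2$, we have $\xi\varphi(\xi)\le0$. The radial part $M\varrho'\varphi-\beta\xi$ then has magnitude at least $\beta/2$. ∎

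Let $\Phi_{k,i}$ be this function for $u=u_{k,i}$ and $L=L_k:=\omega_k\nu r_k$. Define

$$\beta_{k,i}=\chi(2x_{k,i}/L_k),\qquad G_{k,i}(t)=\int_0^t\Big(\hat\chi_{k,i}^4-\frac{\bar\chi}{T_k}\Big),\qquad \mathrm{clip}(v)=v\,\chi(v/\tau).$$

The function $G_{k,i}$ has period $D$, and $|G_{k,i}|\le\nu r_k$. Let

$$P=\Big(\mathbf c(t),\ \Big(\sum_i\hat\chi_{k,i}(t)\,\mathrm{clip}(x_{k,i})\Big)_{k\in S}\Big).$$

Every worker has the deterministic upper-level loss

$$f=\eta\sum_{k,i}\Big(M\omega_k\Phi_{k,i}(x_{k,i})+\omega_k^2\beta_{k,i}G_{k,i}(t)\Big)+\tau^2\Big(\sqrt{1+\|(p,q)-P\|^2}-1\Big)-h.$$

We check the remaining assumptions. For each $k$, only one gate is active at a time. Hence the Jacobian $P'$ has norm at most $C+O_*(\tau)$, and $\|P''\|=O_*(1/\tau)$. Also $\sum_i(|G_{k,i}'|+|G_{k,i}''|)=O_*(1)$. Thus $\|\nabla^2f\|=O_*(\tau)\le1$ and $\|\nabla_2f\|=1$, which is Assumption 2.

Since $\sum_kT_k\omega_kL_k=D$, Lemma 9 gives

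$$F(0)-\inf F\le(2M+1)\eta D+O_*(\tau^2)\le\Delta.$$

The gradients that define $G_0$ are $O_*(\tau^2)$ at the origin, so $G_0\le1$.

**Lemma 11.** For suitable absolute $M$ and $c_4$, the inequality $\|\nabla F(x)\|\le c_4\eta$ implies

$$Z(x):=\sum_k\frac{\omega_k^2}{T_k}\,\#\{i:x_{k,i}\text{ hits }u_{k,i}\}\ge\frac12.$$

*Proof.* Let $e=(p,q)-P$. Then

$$\nabla_{(p,q)}F=\frac{\tau^2e}{\sqrt{1+\|e\|^2}}-\nabla h^*.$$

The first part of Lemma 9 gives $\|e\|=O_*(\tau)$, so the second part applies.

Consider the vector $\nabla_{((x_{k,i}),t)}F+P'^\top\nabla_{(p,q)}F$. Its norm is at most $Cc_4\eta$, and the penalty cancels in it. Up to an error of total norm $O_*(\eta\tau)$, its block $(k,i)$ is $\eta\omega_kY_{k,i}$ and its $t$ coordinate is $\eta Y_0$, where

$$
\begin{aligned}
Y_{k,i}&=M\nabla\Phi_{k,i}+\omega_kG_{k,i}\nabla\beta_{k,i}-\hat\chi_{k,i}^2\,\mathrm{clip}'(x_{k,i})^\top u_{k,i},\\
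Y_0&=\sum_{k,i}\omega_k^2\beta_{k,i}\big(\hat\chi_{k,i}^4-\bar\chi/T_k\big).
\end{aligned}
$$

For small $\epsilon$, it follows that $Y_0^2+\sum_{k,i}\omega_k^2\|Y_{k,i}\|^2\le Cc_4^2$.

The last two terms of $Y_{k,i}$ are bounded by an absolute constant. Choose $M$ so that $\|Y_{k,i}\|\ge1$ whenever claim 2 of Lemma 10 applies. If $\|x_{k,i}\|\le\tau$, then $\beta_{k,i}=1$, and claim 3 gives $\|Y_{k,i}\|\ge\hat\chi_{k,i}^2/2$.

It follows that $\beta_{k,i}\hat\chi_{k,i}^4\le4\|Y_{k,i}\|^2$ for every block. Every block that does not hit satisfies $1\le\beta_{k,i}+\|Y_{k,i}\|^2$. Therefore

$$\bar\chi(1-Z)\le\sum_{k,i}\frac{\bar\chi\omega_k^2}{T_k}\big(\beta_{k,i}+\|Y_{k,i}\|^2\big)\le|Y_0|+5\sum_{k,i}\omega_k^2\|Y_{k,i}\|^2\le Cc_4.$$

Since $\bar\chi\ge1/20$, a small $c_4$ gives the claim. ∎

### D.4 The information bound

Suppose that worker $k$ makes at most $s_kN$ calls. By disjointness of the supports, a call depends on at most one pair $(B_{k,i},\Theta_{k,i})$ of the named sample. The index $i$ is determined by the query point. Call this pair *revealed* if $B_{k,i}=1$.

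Let $X_{k,i}$ be the number of distinct samples whose $i$th pair is revealed on worker $k$. When a pair is first touched, its bit is independent of the past. Hence

$$\mathbb E\sum_iX_{k,i}\le\pi_ks_kN.\tag{12}$$

**Lemma 12.** Let $n_k=\lfloor1/(64\vartheta_k^2)\rfloor$. For every $k,i$,

$$\Pr\big(\hat x_{k,i}\text{ hits }u_{k,i}\ \text{ and }\ X_{k,i}\le n_k\big)\le\sqrt{KN+1}\,e^{-m/128}.$$

*Proof.* Given $u_{k,i}$, we may generate the successively revealed copies of $\Theta_{k,i}$ from an i.i.d. list. Consider a modified run in which $\Phi_{k,i}$ is replaced by the radial function of Lemma 10. Stop this run if it needs entry $n_k+1$ of the list.

Until it stops, the modified run produces the same points as the real run, up to and including the first point whose block $(k,i)$ hits $u_{k,i}$. So the event in the lemma implies that one of the at most $KN+1$ queries and outputs of the modified run hits $u_{k,i}$.

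The modified run depends on $u_{k,i}$ only through the first $n_k$ entries. Take as reference the law under which these entries are uniform and independent of $u_{k,i}$. Under it, Hoeffding's inequality bounds the probability of a hit by $(KN+1)e^{-m/32}$.

The likelihood ratio of the true law has second moment $(1+\vartheta_k^2)^{mn_k}\le e^{m/64}$ under the reference law. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.* Choose $m$ so large that the union of the events in Lemma 12 has probability at most $1/4$. Outside this union,

$$Z(\hat x)\le Z':=\sum_k\frac{64\,\omega_k^2\vartheta_k^2}{T_k}\sum_iX_{k,i}.$$

By the definitions of $\vartheta_k$, $\omega_k$ and $T_k$,

$$\frac{64\vartheta_k^2\pi_ks_kN}{T_k}=\frac{64K\delta^2\nu N}{c_2^2RD}\cdot\frac{r_k^\circ}{r_k}\le\frac{CK\epsilon^{3/2}N}{\kappa^7\Delta R}.$$

Suppose $N\le c\,\kappa^7\Delta R/(K\epsilon^{3/2})$ for a small absolute $c$. Then (12) and $\sum_k\omega_k^2=1$ give $\mathbb EZ'\le1/8$. By Markov's inequality and Lemma 11,

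$$\Pr\big(\|\nabla F(\hat x)\|\le c_4\eta\big)\le\tfrac14+\tfrac14.$$

Thus $\mathbb E\|\nabla F(\hat x)\|^2\ge c_4^2\eta^2/2=2\epsilon$, where the expectation includes the hidden vectors. The same bound therefore holds for some fixed choice of them. Lemma 7 converts the condition on $N$ into the one stated in the theorem. ∎
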